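# The optimal simulation cost of high-confidence error estimates for many value functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** To compare policy evaluation algorithms, an experimenter must measure the errors of many learned value functions without knowing the true values. Sajed, Chung and White (2018) estimate $K$ such errors to accuracy $\epsilon$, with probability $1-\delta$, using a number of rollouts that grows like $\epsilon^{-4}$. We determine the optimal cost of this guarantee. If the $K$ functions are available before simulation starts, the cost is $\Theta(\epsilon^{-2}\log(K/\delta)\log(1/\epsilon))$ for every $K$. If they arrive afterwards, a further factor $\log\log(1/\epsilon)$ is necessary and sufficient, however adaptive the sampler is. The bounds also match in the discount, the reward scale and both parameters of the loss. The main tool is a sampling rule, learned by multiplicative weights, that adapts to the kinks of all $K$ losses at once. We also give a guarantee that holds uniformly over infinite classes of value functions.

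## 1 INTRODUCTION

A learning curve for policy evaluation plots the distance between a learned value function and the true one. In large domains the true values must be simulated, and one experiment may need thousands of these distances.

Sajed et al. (2018) gave a high-confidence method for this task. Their Theorem 1 takes $m\asymp\epsilon^{-2}\log(K/\delta)$ sampled states and assumes that the value of each is known to relative accuracy of order $\epsilon$. It concludes that $K$ value errors are all estimated to within $\epsilon$. Meeting the assumption takes order $\epsilon^{-2}\log(m/\delta)$ returns per state. They ask for more sample-efficient methods.

One option is to treat the value error as a nested expectation and use multilevel Monte Carlo (Bujok et al., 2015; Giles, 2015). For a Lipschitz loss this costs $\epsilon^{-2}\log^2(1/\epsilon)$. Sharper results for a single known loss are due to Dewasurendra (2026a,b) and Nguyen (2027); we know the first two works through the account in the third. For a loss with a kink, this line of work gives order $\epsilon^{-2}\log(1/\epsilon)$ under adaptive sampling, and a further factor $\log\log(1/\epsilon)$ when sample counts are fixed beforehand. We claim neither single-function rate as new.

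These results leave the problem with $K$ functions open. The adaptive methods choose their effort by the distance to a known kink, but $K$ functions can place kinks everywhere, and differently at every state. One must then either repeat the simulation $K$ times or give up adaptivity. The existing lower bounds involve neither $K$ nor adaptive samplers that have not seen the functions.

In this paper we settle both cases. The table gives the cost with the MDP and loss parameters fixed, where $\lambda\asymp\log(1/\epsilon)$.

| Method | Cost divided by $\epsilon^{-2}\log(K/\delta)$ |
|---|---|
| Sajed et al. (2018) | $\epsilon^{-2}\log(m/\delta)$ |
| Multilevel Monte Carlo with a union bound | $\lambda^2$ |
| Single-function rates with a union bound | $\lambda\min(K,\log\lambda)$ |
| This paper, functions given before sampling | $\Theta(\lambda)$ |
| This paper, functions given after sampling | $\Theta(\lambda\log\lambda)$ |

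The upper bound in the last row is the one that earlier work suggests. The main new results are the upper bound in the fourth row, both lower bounds, and a uniform guarantee over classes of finite pseudo-dimension.

## 2 MEASURES OF ERROR AND COST

Fix a Markov decision process (MDP), a policy with value function $v^*$, and a distribution $d$ over states from which we can sample. For $c,\tau>0$ let

$$w(v)=|v|+\tau,\qquad \ell_c(a,v)=\min\Big(c,\frac{|a-v|}{w(v)}\Big),\qquad \ell(\hat v)=\mathbb E_{S\sim d}\,\ell_c(\hat v(S),v^*(S)).$$

This is the clipped mean absolute percentage value error of Sajed et al. (2018). Other losses are treated in Appendix B.

Given *candidates* $\hat v_1,\dots,\hat v_K$, we want estimates with

$$\Pr\Big(\max_{k\le K}|\hat\ell(\hat v_k)-\ell(\hat v_k)|\le\epsilon\Big)\ge1-\delta. \tag{1}$$

The candidates may depend on the MDP, but not on the randomness of the evaluation. They are *announced* if the sampler can read them, as when learning runs are logged first and scored later. They are *unannounced* if they are revealed only after all simulation has ended.

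Throughout, $C$ denotes a universal constant that may change between occurrences, and $\asymp$ denotes equality up to universal factors.

## 3 HIGH-CONFIDENCE ESTIMATES AT OPTIMAL COST

### 3.1 OVERVIEW

An affine function of $v^*(s)$ can be estimated without bias from noisy returns. We therefore replace the loss by its tangents at a sequence of *anchors* that approach $v^*(s)$ from below. Differences of successive tangents telescope. We truncate the sum at a random level, as in Rhee and Glynn (2015) and Blanchet and Glynn (2015), so that few states need an accurate anchor.

Lemma 2 puts every state on a common scale. Lemma 3 shows that the variance is controlled by how often the anchors cross a kink. Section 4 constructs anchors that make few crossings.

| Symbol | Meaning |
|---|---|
| $m$, $L$ | numbers of stored states and of levels |
| $t_l=2^{-l}$ | resolution of level $l$ |
| $y$, $g$ | rescaled true value and rescaled loss |
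| $T_x$, $\kappa$ | tangent of $g$ at $x$, and curvature measure of $g$ |
| $x_l$, $Y_l$ | anchor and unbiased estimate of $y$ at level $l$ |
| $X(b)$ | number of times the anchors cross the point $b$ |

### 3.2 MAIN RESULT

**Assumption 1.** For each state $s$ and $r\in(0,1]$, we can draw independent *$r$-probes*. An $r$-probe has mean $v^*(s)$, variance at most $r^2w(v^*(s))^2$, and expected cost at most $A(s)/r^2$. We write $A=\mathbb E_{S\sim d}A(S)$.

An average of returns is the basic example; see Section 3.3. Put $r_0=c/(24(1+c))$. The cache consists of $m$ independent *records*, each built as follows.

1. Draw $s\sim d$. Let $v^\circ$ be the median of $2L+1$ probes with $r=r_0/16$. Put $\rho=r_0w(v^\circ)$.
2. Draw $J\in\{0,\dots,L\}$ independently, with $\Pr(J\ge l)=4^{-l}$.
3. Call $(P-v^\circ)/\rho$ a *$t$-sample* when $P$ is an $(r_0t/2)$-probe. For $0\le l\le J$, draw a $t_l$-sample $Y_l$.
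4. Set $x_0=-2$. For $1\le l\le J$, compute an anchor $x_l\in[-2,1]$ from fresh samples by Algorithm 1.

Since $\mathbb EJ\le1/3$, a record holds one state and, on average, a constant number of scalars. For the analysis we imagine $x_l$ and $Y_l$ drawn for all $l\le L$, independently of $J$.

To score $\hat v$ on a record, let

$$g(u)=\tfrac1c\,\ell_c(\hat v(s),v^\circ+\rho u),\qquad T_x(u)=g(x)+g'(x)(u-x),$$

where $g'$ is the right derivative. Put

$$Z=T_{x_0}(Y_0)+\sum_{l=1}^J4^l\big(T_{x_l}(Y_l)-T_{x_{l-1}}(Y_l)\big).$$

Let $\tilde Z$ be $Z$ clipped to $[-2^L,2^L]$. The estimate $\hat\ell(\hat v)$ is $c$ times the average of $\tilde Z$ over the records.

The analysis uses $y=(v^*(s)-v^\circ)/\rho$, the signed measure $\kappa=dg'$ on $(-2,1]$, and the event

$$\mathcal E=\{|v^\circ-v^*(s)|\le r_0w(v^*(s))/2\}.$$

The crossings of a point $b$ are counted by

$$X_l(b)=\big|\mathbf 1\{b\le x_l\}-\mathbf 1\{b\le x_{l-1}\}\big|,\qquad X(b)=\sum_{l=1}^LX_l(b).$$

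**Theorem 1.** Suppose Assumption 1 holds, $0<\epsilon\le c/8$ and $0<\delta\le1/2$. Let $\lambda=\log(c/\epsilon)$ and $L=\lceil\log_2(C_0c/\epsilon)\rceil$, for a large enough universal $C_0$.

**(a) Announced candidates.** With $m=\lceil4^L\log(4K/\delta)\rceil$ records guided by Algorithm 2, guarantee (1) holds. The total expected cost is at most

$$C\,A\,\frac{(1+c)^2}{\epsilon^2}\,\log\frac{4K}\delta\;\lambda .$$

**(b) Unannounced candidates.** With the same number of unguided records, (1) holds. The expected cost obeys the same bound with $\lambda\log\lambda$ in place of $\lambda$.

**(c) Infinite classes.** Let $\mathcal V$ be a countable class of value functions with pseudo-dimension at most $p\ge1$. With $m=\lceil4^L(p\log L+\log(4/\delta))\rceil$ unguided records, $\sup_{\hat v\in\mathcal V}|\hat\ell(\hat v)-\ell(\hat v)|\le\epsilon$ with probability at least $1-\delta$. The cost is as in (b), with $p\log\lambda+\log(4/\delta)$ in place of $\log(4K/\delta)$.

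In (a) and (b), the number of stored states has the same order as in Sajed et al. (2018). Part (c) allows unlimited queries from $\mathcal V$, including queries chosen after inspecting the cache. Countability serves only to avoid questions of measurability.

**Proof.** *Accuracy.* We first claim that every candidate satisfies

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\int X(b)\,|\kappa|(db)\Big]\le C. \tag{2}$$

For unguided records this follows from Lemmas 2 and 5(ii). For guided records, Lemma 6 gives (2) for all $K$ candidates with probability at least $1-\delta/2$ over Algorithm 2. In that case we condition on such an outcome, which leaves the records independent and identically distributed.

Lemma 3 and (2) give $\mathbb E[\mathbf 1_{\mathcal E}Z^2]\le C$. Lemma 2 gives $\Pr(\mathcal E^c)\le4^{-L}$, so $\mathbb E\tilde Z^2\le C$. We have $\mathbb Eg(y)=\ell(\hat v)/c$ and $|Z-\tilde Z|\le2^{-L}Z^2$. Together with the bias bound of Lemma 3, this yields

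$$\big|\mathbb E\tilde Z-\ell(\hat v)/c\big|\le(2^L+1)4^{-L}+2^{-L}\,\mathbb E[\mathbf 1_{\mathcal E}Z^2]+C2^{-L}\le C2^{-L}.$$

By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ all $K$ averages differ from their means by at most

$$C\sqrt{\frac{\log(4K/\delta)}m}+C\,\frac{2^L\log(4K/\delta)}m\le C2^{-L}.$$

For (c), Lemma 9 replaces this last step. The total error is at most $Cc2^{-L}$ with $C$ independent of $L$. This is at most $\epsilon$ once $C_0\ge C$.

*Cost.* At state $s$, measure cost in units of $4A(s)/r_0^2$. A $t$-sample costs at most $t^{-2}$ units in expectation, and Step 1 costs $CL$ units. Level $l$ is reached with probability $4^{-l}$, and each of its samples costs $C4^l$ units.

By Lemma 5(iii), an unguided record therefore costs $CL\log L$ units. A guided record costs $CL+4^{-L}CL\log L\le CL$ units, where the second term accounts for $\mathcal E^c$. Algorithm 2 adds $Cm\log L$ units by Lemma 6. These bounds are uniform in the sampled states, and the mean of a unit under $d$ is $CA(1+c)^2/c^2$. Substituting $4^L\asymp c^2/\epsilon^2$ and $L\asymp\lambda$ finishes the proof. ∎

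We will use the following fact twice. Let $z$ be the median of $2i+1$ independent variables with mean $\mu$ and standard deviation at most $t/8$. Chebyshev's inequality and a union bound over subsets of size $i+1$ give

$$\Pr(|z-\mu|>xt)\le2^{2i+1}(64x^2)^{-(i+1)}\le16^{-i}x^{-4}\qquad(i,x\ge1). \tag{3}$$

**Lemma 2 (Rescaling).** For every $s$, $\Pr(\mathcal E^c\mid s)\le4^{-L}$. On $\mathcal E$ we have $|y|\le1$, and a $t$-sample has conditional mean $y$ and variance at most $t^2$. Whether or not $\mathcal E$ holds, $0\le g\le1$, $|g'|\le1$ on $[-2,1]$, and $|\kappa|$ has total mass at most $1$.

**Proof.** The first claim follows from (3). On $\mathcal E$ we have $w(v^\circ)\ge w(v^*(s))/2$, so $r_0w(v^*(s))/2\le\rho$. This gives the claims about $y$ and about $t$-samples.

Let $f=\ell_c(a,\cdot)$. The points $0$ and $a$ cut the line into at most three intervals, on each of which $|a-v|-cw(v)$ is affine. Hence $f$ has at most five breakpoints. Between them, $f=\alpha+\alpha'/w$ for constants $\alpha,\alpha'$, and

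$$|f'|\le(1+c)/w,\qquad |f''|=2|f'|/w\le2(1+c)/w^2. \tag{4}$$

For $u\in[-2,1]$ we have $w(v^\circ+\rho u)\ge w(v^\circ)/2$. So $|g'|\le1/12$ there, and $|g''|\le1/72$ away from breakpoints. The mass of $|\kappa|$ is at most $5/6+3/72<1$. ∎

**Lemma 3 (Dependence on crossings).** Conditional on $s$, on a $v^\circ$ for which $\mathcal E$ holds, and on the guide if there is one,

$$|\mathbb EZ-g(y)|\le C2^{-L},\qquad \mathbb EZ^2\le C+C\int\mathbb EX(b)\,|\kappa|(db).$$

**Proof.** Tangents are affine, and $Y_l$ has mean $y$ and is independent of the anchors. The expectation of $Z$ therefore telescopes to $\mathbb ET_{x_L}(y)$. Since $|T_x(y)-g(y)|\le2|x-y|$, Lemma 5(i) gives the first bound.

For any variables $D_l$ that are jointly independent of $J$,

$$\mathbb E\Big(\sum_{l=1}^J4^lD_l\Big)^2=\sum_{l,k}2^{-|l-k|}\,\mathbb E[2^lD_l\,2^kD_k]\le3\sum_{l=1}^L4^l\,\mathbb ED_l^2. \tag{5}$$

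Integrating $\kappa$ twice shows that, for $x\in[-2,1]$ and every real $u$,

$$T_x(u)=T_{-2}(u)+\int\mathbf 1\{b\le x\}(u-b)\,\kappa(db).$$

Thus $Z=T_{-2}(Y_0)+\int Z_b\,\kappa(db)$, where $Z_b=\sum_{l=1}^J4^lD_l(b)$ and $|D_l(b)|=X_l(b)|Y_l-b|$. By independence,

$$4^l\,\mathbb ED_l(b)^2\le\big(1+(y-b)^2/t_l^2\big)\,\mathbb EX_l(b).$$

If $|y-b|\le t_l$, this is at most $2\,\mathbb EX_l(b)$. Otherwise Lemma 5(i) bounds it by $Ct_l^2/(y-b)^2$, and these terms sum to at most $C$. So (5) gives $\mathbb EZ_b^2\le C+C\,\mathbb EX(b)$. The second bound follows from Cauchy–Schwarz with respect to $|\kappa|$ and from $\mathbb ET_{-2}(Y_0)^2\le C$. ∎

### 3.3 SATISFYING THE ASSUMPTION

Probes can be built from a known variance bound, from an unknown variance, or directly from transitions. Part (ii) below uses two stages in the style of Dagum et al. (2000). Part (iii) uses the random horizon of Zhang et al. (2020).

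**Lemma 4.** Let $G$ be an unbiased return from $s$. Assumption 1 holds in each of the following cases.

(i) If $\operatorname{Var}G\le\sigma(s)^2w(v^*(s))^2$ with $\sigma(s)$ known, then $A(s)=1+\sigma(s)^2$ returns suffice.

(ii) If $|G|\le V_{\max}$ and the variance is unknown, then $A(s)=C(1+V_{\max}/\tau+\operatorname{Var}G/\tau^2)$ returns suffice.

(iii) If rewards lie in $[-R,R]$, the discount is $\gamma<1$ and $H=1/(1-\gamma)$, then $A(s)=2H(1+4R^2H^2/\tau^2)$ transitions suffice.

**Proof.** (i) Average $1+\lfloor\sigma(s)^2/r^2\rfloor$ returns.

(ii) Let $\varsigma^2=\operatorname{Var}G$ and $n=\lceil4V_{\max}/(r\tau)\rceil$. Let $Q$ be the average of $(G-G')^2/2$ over $n$ independent pairs of returns. Output the average of $\max(n,\lceil4Q/(r\tau)^2\rceil)$ fresh returns. This is unbiased, and it uses at most $3n+1+4\varsigma^2/(r\tau)^2$ returns in expectation.

For the variance we may assume $\varsigma>0$. Since $\mathbb EQ=\varsigma^2$ and $\operatorname{Var}Q\le2V_{\max}^2\varsigma^2/n$, the output has variance at most

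$$\frac{r^2\tau^2}2+\frac{\varsigma^2}n\Pr(Q<\varsigma^2/2)\le\frac{r^2\tau^2}2+\frac{8V_{\max}^2}{n^2}\le r^2\tau^2.$$

(iii) After each transition, continue with probability $\sqrt\gamma$. Weight the reward at time $k\ge0$ by $\gamma^{k/2}$. The sum is unbiased and bounded by $2RH$, and the expected length is at most $2H$. Apply (i). ∎

## 4 THE SAMPLING ALGORITHM

An anchor at level $l$ should lie between $t_l$ and $3t_l$ below $y$. Such anchors cross each point a bounded number of times. Repeated crossings arise when anchors overshoot. Making an overshoot have probability $1/L$ takes order $\log L$ samples per level.

An overshoot does little harm, however, if few kinks lie just below the anchor. Algorithm 1 uses a *guide*, a nonnegative measure on $(-2,1]$ of mass at most $1$, to decide when it may stop early. Screening by distance to a kink and the use of the curvature measure appear in Dewasurendra (2026a,b) and Nguyen (2027). Our rule must work for an arbitrary measure of kinks.

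> **Algorithm 1: Anchor at level $l$, with optional guide $\nu$**
>
> 1. Put $t=t_l$. With a guide, let $\omega(z)=\int_{b\le z-2t}\frac t{z-b}\,\nu(db)$. Without one, let $\omega\equiv1$.
> 2. Draw $(t/8)$-samples as needed. For $i=1,2,\dots$, let $z_i$ be the median of the first $2i+1$ of them, projected onto $[-1,1]$.
> 3. At the first $i$ with $L\,\omega(z_i)\le2^i$, return $x_l=z_i-2t$.

**Lemma 5 (Anchors).** Under the conditioning of Lemma 3, the following hold.

(i) $\Pr(|x_l-y|\ge u)\le C(t_l/u)^4$ for $u>0$, and $\mathbb EX_l(b)\le C(t_l/|y-b|)^4$ for $b\ne y$.

(ii) Without a guide, $\mathbb EX(b)\le C$ for every $b$. With a guide, $\int\mathbb EX(b)\,\nu(db)\le C$.

(iii) With a guide, the expected numbers of samples at levels $1,\dots,L$ sum to at most $CL$. In all cases, even outside $\mathcal E$, each level uses at most $C\log L$ samples.

**Proof.** (i) Projection cannot increase the distance to $y$. Summing (3) over $i$ gives $\Pr(|x_l-y|>(x+2)t_l)\le x^{-4}$ for $x\ge1$. This also holds for $x_0$, and it implies the first bound. If $X_l(b)=1$, then $b$ lies between $x_{l-1}$ and $x_l$, so one of them is at distance at least $|y-b|$ from $y$. This gives the second bound.

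(ii) Let $O_l(b)=\mathbf 1\{y-t_l<b\le x_l\}$, and note that $O_0=0$. At levels with $b>y-t_l$ we have $X_l(b)\le O_l(b)+O_{l-1}(b)$. By (i), the levels with $t_l\le y-b$ contribute at most $C$ to $\mathbb EX(b)$. Hence

$$\mathbb EX(b)\le C+2\sum_{l=1}^L\mathbb EO_l(b). \tag{6}$$

If level $l$ stops at index $i$, then $O_l(b)=1$ requires $z_i-y>t$. Without a guide, $i=\lceil\log_2L\rceil$, so (3) gives $\mathbb EO_l(b)\le1/L$.

With a guide, any $b$ with $O_l(b)=1$ satisfies $2t\le z_i-b\le2(z_i-y)$. The stopping rule then gives

$$\int O_l\,d\nu\le\frac{2(z_i-y)}t\,\omega(z_i)\,\mathbf 1\{z_i-y>t\}\le\frac{2^{i+1}}L\,\frac{z_i-y}t\,\mathbf 1\{z_i-y>t\}.$$

Sum the right side over all $i$ and take expectations using (3). The result is

$$\mathbb E\int O_l\,d\nu\le\sum_{i\ge1}\frac{2^{i+1}}L\cdot\frac43\,16^{-i}\le\frac1L .$$

Both claims now follow from (6).

(iii) Since $\omega\le1$, the algorithm always stops by $i=\lceil\log_2L\rceil$. With a guide, put

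$$\bar\omega_l=\int_{b\le y-t_l}\frac{2t_l}{y-b}\,\nu(db).$$

Summing a geometric series for each $b$ gives $\sum_l\bar\omega_l\le4$.

Suppose $|z-y|\le t_l$. Every $b\le z-2t_l$ then satisfies $t_l\le y-b\le2(z-b)$, so $\omega(z)\le\bar\omega_l$. By (3), for each $i\ge\max(1,L\bar\omega_l)$ the algorithm continues past $i$ with probability at most $16^{-i}$. Its expected stopping index is thus at most $2+L\bar\omega_l$. These bounds sum to at most $6L$. ∎

**Choosing the guide.** Let $\kappa_k$ be the curvature measure of candidate $k$ on a record. For a probability vector $q$ on the candidates, $\nu_q=\sum_kq_k|\kappa_k|$ is a guide. Lemma 5(ii) controls crossings on average over $q$, whereas (2) is needed for every candidate.

We close this gap by raising the weight of candidates whose kinks are crossed, as Chazelle and Welzl (1989) do for spanning trees of low crossing number. Running all levels in each round would be too expensive, so each round inspects one random level.

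> **Algorithm 2: Learning the guides**
>
> For $j=1,\dots,n$, where $n=\lceil L\log(4K/\delta)\rceil$:
>
> 1. Set $q^j_k\propto2^{\sum_{i<j}h_{ik}}$.
> 2. Draw $s$ and $v^\circ$ as for a record. Draw $l$ uniformly from $\{1,\dots,L\}$.
> 3. Compute only $x_{l-1}$ and $x_l$, with guide $\nu_{q^j}$.
> 4. For every $k$, set $h_{jk}=\int X_l(b)\,|\kappa_k|(db)\in[0,1]$.
>
> Each record of the cache then uses the guide $\nu_{q^j}$ for an independent uniform $j\in\{1,\dots,n\}$.

**Lemma 6 (Dependence on $K$).** With probability at least $1-\delta/2$, the guides from Algorithm 2 satisfy (2) for all $K$ candidates. The algorithm costs at most $C4^L\log L\,\log(4K/\delta)$ units in expectation.

**Proof.** Let $\bar h_{jk}$ be the expectation of $h_{jk}$ given the earlier rounds. Anchors at different levels use independent samples, so the pair computed in Step 3 has the same law as in a full record. The left side of (2) for candidate $k$ is therefore at most $(L/n)\sum_j\bar h_{jk}$.

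By Lemmas 2 and 5(ii), there is a universal $C_1$ with

$$\sum_kq^j_k\bar h_{jk}\le C/L+4^{-L}\le C_1/L.$$

Let $W_j=\sum_k2^{\sum_{i\le j}h_{ik}}$. Since $2^h\le1+h$ on $[0,1]$, we have $W_j\le W_{j-1}(1+\sum_kq^j_kh_{jk})$. Hence $\mathbb EW_n\le Ke^{C_1n/L}$. By Markov's inequality, with probability at least $1-\delta/4$,

$$2^{\sum_jh_{jk}}\le(4K/\delta)\,e^{C_1n/L}\quad\text{for all }k.$$

Also $2^{-h}\le1-h/2$ on $[0,1]$, so $\prod_je^{\bar h_{jk}/2}2^{-h_{jk}}$ has expectation at most $1$. With probability at least $1-\delta/4$, this product is at most $4K/\delta$ for all $k$. Multiplying the two bounds and taking logarithms gives

$$\tfrac12\sum_j\bar h_{jk}\le2\log(4K/\delta)+C_1n/L\le(2+C_1)\,n/L.$$

This proves (2). One round costs at most $CL+CL^{-1}\sum_{l\le L}4^l\log L\le C4^L(\log L)/L$ units, and there are $n$ rounds. ∎

## 5 LOWER BOUNDS ON THE NUMBER OF SAMPLES

Sajed et al. (2018) used experiments to assess how far their sampler might be improved. Here we show that Theorem 1(a,b) cannot be improved in the worst case.

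A procedure may request a transition from any state at unit cost, choose its requests adaptively, and stop at a random time. It must satisfy (1) for every MDP with discount $\gamma$ and rewards in $[-R,R]$, every policy and $d$, and every list of at most $K$ candidates. Let $B_{\rm ann}$ and $B_{\rm un}$ be the optimal worst-case expected costs for announced and unannounced candidates.

**Theorem 7.** There is a universal $\epsilon_0>0$ with the following property. Let $K\ge1$, $\delta\le1/16$, $\epsilon\le\epsilon_0c$, $1/2\le\gamma<1$ and $\tau\le R/(1-\gamma)$. Then

$$B_{\rm ann}\asymp\frac{(1+c)^2R^2}{\tau^2(1-\gamma)^3\epsilon^2}\,\log\frac K\delta\,\log\frac c\epsilon,\qquad B_{\rm un}\asymp B_{\rm ann}\,\log\log\frac c\epsilon .$$

The self-loop below follows Azar et al. (2013). The multiscale priors follow Dewasurendra (2026b) and Nguyen (2027). For unannounced candidates we draw the MDP first and place the hypothesis entirely in the candidates, so that adaptivity cannot help the sampler.

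**Proof.** The upper bounds follow from Theorem 1 and Lemma 4(iii). For the lower bounds, fix a valid procedure with expected cost at most $B$, and let $H=1/(1-\gamma)$.

*The MDPs.* There is one action, and $d$ is uniform on $N$ states of reward zero. Two further states are absorbing, with rewards $R$ and $-R$. State $s\le N$ has a parameter $u_s\in\mathbb R$. It loops with probability $\gamma$. Otherwise it moves to the absorbing state whose sign is that of a fresh $\mathcal N(u_s,1)$ variable. With $\Phi$ the standard normal distribution function,

$$v^*(s)=V(u_s),\qquad V(u)=\frac{\gamma RH}{1+\gamma}\,(2\Phi(u)-1).$$

We reveal these Gaussian variables to the procedure. Their expected number is at most $B/H$.

*The predictions.* Let $\beta=\min(c,1)\tau/(RH)\le1$. For $a\in[\beta,2\beta]$, put $\psi(a)=V(a)+c(V(a)+\tau)$. For other $a$, put $\psi(a)=\psi_\infty:=RH+c(RH+\tau)$, a prediction whose loss is always $c$.

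On $[0,3\beta]$ we have $RH/C\le V'\le RH/2$. So for $a\in[\beta,2\beta]$ and $|\theta|\le\beta$, we have $0\le V(a+\theta)\le\min(2\tau,\psi(a))$. Direct substitution gives

$$c-\ell_c(\psi(a),V(a+\theta))=\frac{(1+c)\,(V(a+\theta)-V(a))_+}{V(a+\theta)+\tau}\asymp\frac{c\,\theta_+}\beta. \tag{7}$$

*The priors.* In this proof and in Lemma 8, $L\ge4$ is a new integer, chosen below. For $1\le l\le L$ let

$$\theta_l=\beta2^{-l},\qquad \eta=\theta_L/2,\qquad \alpha_l=\frac\eta{L\theta_l}.$$

For $i\in\{0,1\}$, let $\mu_i$ put mass $1/(2L)+i\alpha_l$ on $\{\pm\theta_l\}$, split equally, and the remaining mass on $0$. Since $\alpha_l\le1/(2L)$ and $\sum_l\alpha_l\le1/L$, we have $\mu_0/2\le\mu_1\le2\mu_0$ and $\mu_i(\{0\})\ge1/4$.

Divide the $N$ states into $p=\max(1,\lfloor\log_2K\rfloor)$ equal blocks. Under hypothesis $\xi\in\{0,1\}^p$, each state $s$ in block $j$ independently draws $\vartheta_s\sim\mu_{\xi_j}$.

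- In the announced case, set $a_s=\beta$ and $u_s=a_s+\vartheta_s$.
- In the unannounced case, draw $u_s\sim\mathcal N(0,\beta^2)$ independently and set $a_s=u_s-\vartheta_s$.

For each nonempty set of blocks there is one candidate. It equals $\psi(a_s)$ on those blocks and $\psi_\infty$ elsewhere. This gives $2^p-1\le K$ candidates.

*Separation.* In both cases, $a_s\in[\beta,2\beta]$ with probability at least $1/C$ given $\vartheta_s$. By (7), changing $\mu_0$ to $\mu_1$ lowers the expected loss of the prediction $\psi(a_s)$ by

$$\Delta\ge\frac1C\sum_l\alpha_l\frac{c\,\theta_l}\beta\ge\frac{c\,2^{-L}}{C_2},$$

with $C_2$ universal. Let $L$ be the largest integer for which the last quantity is at least $40\epsilon$. Then $2^{-L}\asymp\epsilon/c$, and $L$ is large when $\epsilon_0$ is small.

The Gilbert–Varshamov bound gives $\Xi\subset\{0,1\}^p$ with $|\Xi|\ge\max(2,e^{p/8})$ and pairwise Hamming distances at least $p/4$. Two members of $\Xi$ differ in the same direction on at least $p/8$ blocks. For the candidate on those blocks, their prior mean losses differ by at least $\Delta/8\ge5\epsilon$.

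Let $N$ be the least multiple of $p$ above $c^2\epsilon^{-2}\log(2K/\delta)$. By Hoeffding's inequality, all realized losses are within $\epsilon$ of their prior means with probability at least $1-\delta$. The estimates therefore identify each $\xi\in\Xi$ with probability at least $1-2\delta$.

*Information.* Let $P_\xi$ be the joint law of the transcript, the procedure's randomness and $(a_s)_s$. Fix $\xi'\in\Xi$. Under $P_{\xi'}$, some $\xi\ne\xi'$ is output with probability at most $2\delta/(|\Xi|-1)$. By data processing,

$$\mathrm{KL}(P_\xi\|P_{\xi'})\ge(1-2\delta)\log\frac{|\Xi|-1}{2\delta}-\log2\ge\frac1C\log\frac K\delta .$$

Compare this with Lemma 8. Since $\eta^2N/\beta^2\le C\log(K/\delta)$, the term involving $N$ there is less than half of this lower bound when $L$ is large. We obtain

$$B\ge\frac{HL}{C\eta^2}\log\frac K\delta$$

in the announced case, and $\log L$ times as much in the unannounced case. Finally, $\eta^{-1}\asymp c/(\beta\epsilon)\asymp(1+c)RH/(\tau\epsilon)$. ∎

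**Lemma 8 (Information per transition).** For all $\xi,\xi'$,

$$\mathrm{KL}(P_\xi\|P_{\xi'})\le\begin{cases}\dfrac{C\eta^2}L\cdot\dfrac BH&\text{in the announced case},\\[2ex]\dfrac{C\eta^2}{L\log L}\Big(\dfrac BH+\dfrac N{\beta^2}\Big)&\text{in the unannounced case}.\end{cases}$$

The proof is in Appendix A.

## 6 CONCLUSION

Accurate value errors do not require accurate values at every stored state. Dropping that requirement lowers the cost from order $\epsilon^{-4}$ to $\epsilon^{-2}\log(1/\epsilon)$. Exponentially many announced functions can share one adaptive simulation, while a cache built without seeing them costs a factor of order $\log\log(1/\epsilon)$ more.

Two challenges remain. A class of $2^p$ functions has pseudo-dimension at most $p$, so Theorem 7 shows that Theorem 1(c) is optimal up to a factor $\log\log(c/\epsilon)$. We do not know whether that factor can be removed. Also, our constants are large and we have run no experiments, so the accuracy at which the method becomes preferable in practice is unknown.

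## A SUPPORTING LEMMAS

**Proof of Lemma 8.** The two single-state estimates below are Gaussian counterparts of Lemmas 2 and 3 of Nguyen (2027). The reduction to one state at a time is in the spirit of Lee and Valiant (2021).

Consider a stream of independent $\mathcal N(\vartheta,1)$ variables with partial sums $S_n$, and write $\mathbb E_0$ for expectation under $\vartheta=0$. Relative to this law, the equal mixture of $\pm\theta_l$ and the mixture $\mu_0$ have likelihood ratios

$$\Lambda_l(n)=e^{-n\theta_l^2/2}\cosh(\theta_lS_n),\qquad \Lambda=\frac12+\frac1{2L}\sum_l\Lambda_l .$$

We have $\mathrm{KL}\le\chi^2$ and $\mu_1\ge\mu_0/2$. So at an almost surely finite stopping time $n$, the divergence between the $\mu_0$ and $\mu_1$ mixtures, in either direction, is at most $2\Gamma$, where

$$\Gamma=\mathbb E_0\Big[\Big(\sum_l\alpha_l(\Lambda_l-1)\Big)^2\Big/\Lambda\Big].$$

*Announced case.* Subtract $\beta$ from each observation. The streams at different states are independent, and the log likelihood ratio of the transcript is a sum over states. Given the other streams and all auxiliary randomness, the number $n$ of observations taken at one state is a stopping time. Its mean under either mixture is at least $\mathbb E_0n/4$. It therefore suffices to prove $\Gamma\le C\eta^2\,\mathbb E_0n/L$.

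Since $\sum_l(\sqrt{\Lambda_l}+1)^2\le4L\Lambda$, Cauchy–Schwarz gives

$$\Gamma\le4L\sum_l\alpha_l^2\,\mathbb E_0\big(\sqrt{\Lambda_l(n)}-1\big)^2. \tag{8}$$

Fix $l$. Let $n'=\min(n,\lfloor\theta_l^{-2}\rfloor)$ and $h^2=\mathbb E_0(\sqrt{\Lambda_l(n')}-1)^2$. Optional stopping for the martingale $S_k^4-6kS_k^2+3k^2$, followed by Cauchy–Schwarz, gives $\mathbb E_0S_{n'}^4\le36\,\mathbb E_0n'^2$. Using $\mathbb E_0S_{n'}^2=\mathbb E_0n'$ and $\log\cosh x\ge x^2/2-x^4/12$, we get

$$h^2\le-\mathbb E_0\log\Lambda_l(n')\le3\theta_l^4\,\mathbb E_0n'^2.$$

Since $2x\le(x-1)^2+3$ for all $x$,

$$\begin{aligned}\mathbb E_0\big(\sqrt{\Lambda_l(n)}-1\big)^2&=2-2\,\mathbb E_0\sqrt{\Lambda_l(n)}\\&\le h^2+2\,\mathbb E_0\big[\sqrt{\Lambda_l(n')}\,\mathbf 1\{n>n'\}\big]\\&\le2h^2+3\,\mathbb E_0\mathbf 1\{n>n'\}\le9\,\mathbb E_0\min(1,\theta_l^4n^2).\end{aligned}$$

For $n>0$, the numbers $\zeta_l=n\theta_l^2$ form a geometric sequence with ratio $1/4$. Thus

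$$\sum_l\alpha_l^2\min(1,\zeta_l^2)=\frac{\eta^2n}{L^2}\sum_l\min(\zeta_l^{-1},\zeta_l)\le\frac{3\eta^2n}{L^2}.$$

Substituting in (8) proves the claim.

*Unannounced case.* The law of the transcript does not depend on $\xi$. Suppose it contains $n_s$ Gaussian observations at state $s$. Whatever the sampling rule, the $u_s$ are conditionally independent Gaussians with variances $1/(n_s+\beta^{-2})$. The $a_s$ are then conditionally independent, and each is such a Gaussian convolved with the symmetric law $\mu_0$ or $\mu_1$.

After centering and scaling, state $s$ therefore contributes at most $2\Gamma$ to the conditional divergence. Here $n=n_s+\beta^{-2}$ is a fixed real number and $S_n\sim\mathcal N(0,n)$ under $\mathbb E_0$.

We have $\mathbb E_0(\Lambda_l-1)^2=\cosh\zeta_l-1$ and $\Lambda\ge\max(1/2,\Lambda_l/(2L))$. Hence

$$\mathbb E_0[(\Lambda_l-1)^2/\Lambda]\le4\min(\cosh\zeta_l-1,\,L).$$

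Minkowski's inequality gives

$$\sqrt\Gamma\le\frac{2\eta\sqrt n}L\sum_l\sqrt{\frac{\min(\cosh\zeta_l-1,\,L)}{\zeta_l}}.$$

We split the sum into three ranges.

- Terms with $\zeta_l\le1$ are at most $\sqrt{\zeta_l}$, and sum to at most $2$.
- Terms with $1<\zeta_l\le\log L$ are at most $\sqrt{e^{\zeta_l}/\zeta_l}$. This bound at least doubles when $\zeta_l$ is quadrupled, so they sum to at most $2\sqrt{L/\log L}$.
- Terms with $\zeta_l>\log L$ are at most $\sqrt{L/\zeta_l}$, and sum to at most $2\sqrt{L/\log L}$.

So $\Gamma\le C\eta^2n/(L\log L)$. Sum over states and use $\mathbb E\sum_sn_s\le B/H$. ∎

**Lemma 9 (Uniform deviation).** In the setting of Theorem 1(c), with probability at least $1-\delta$, the average of $\tilde Z$ is within $C2^{-L}$ of its mean for every $\hat v\in\mathcal V$.

**Proof.** We use two published results.

- A class of pseudo-dimension at most $p$ with envelope $F$ has $L_2(Q)$ covering number at most $(2+\|F\|_Q/u)^{Cp}$ at radius $u$, for every probability measure $Q$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).
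- Let $D$ be the largest deviation of an $m$-sample average from its mean, over a countable class bounded by $M$ with variances at most $\sigma^2$. Then $D\le2\,\mathbb ED+C\sigma\sqrt{x/m}+CMx/m$ with probability at least $1-e^{-x}$ (Bousquet, 2002).

The proof of Theorem 1 gives $\sigma\le C$ and $M=2^L$. It therefore suffices to show $\mathbb ED\le C2^{-L}$. By symmetrization, $\mathbb ED\le2\mathcal R+2\cdot2^L4^{-L}$, where $\mathcal R$ is the expected Rademacher average of the class of functions $\mathbf 1_{\mathcal E}\tilde Z$.

Fix a record and regard $Z$ as a function of the prediction $a=\hat v(s)$. For fixed $u\in[-2,1]$, both $g(u)$ and $g'(u)$ are bounded by $1$ and are piecewise affine in $a$ with at most three breakpoints. Their total variations in $a$ are thus at most $C$. Moreover,

$$T_{x'}(Y)-T_x(Y)=\int_x^{x'}g'(u)\,du+g'(x')(Y-x')-g'(x)(Y-x).$$

By the Jordan decomposition, $\mathbf 1_{\mathcal E}Z$ is a difference of two nondecreasing functions of $a$, each bounded in absolute value by

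$$F=C\,\mathbf 1_{\mathcal E}\Big(1+|Y_0|+\sum_{l=1}^J4^l\big(|Y_l-x_l|+|Y_l-x_{l-1}|\big)\Big).$$

By (5) and Lemma 5(i), $\mathbb EF^2\le CL$.

Applying a nondecreasing map at each point does not increase pseudo-dimension, and clipping is a contraction. So the class $\mathbf 1_{\mathcal E}\tilde Z$ has covering numbers at most $(2+\|F\|_m/u)^{Cp}$ in the empirical $L_2$ norm $\|\cdot\|_m$.

Let $\hat\sigma^2=1+\sup_{\hat v}\|\mathbf 1_{\mathcal E}\tilde Z\|_m^2$. Symmetrization and the contraction principle give $\mathbb E\hat\sigma^2\le C(1+2^L\mathcal R)$. Dudley's entropy bound, Cauchy–Schwarz and Jensen's inequality then give

$$\mathcal R\le C\sqrt{\frac pm}\;\mathbb E\Big[\hat\sigma\sqrt{\log(2+\|F\|_m)}\Big]\le C\sqrt{\frac{p\log L}m}\sqrt{1+2^L\mathcal R}.$$

Since $m\ge4^Lp\log L$, we get $2^L\mathcal R\le C\sqrt{1+2^L\mathcal R}$. Hence $\mathcal R\le C2^{-L}$. ∎

## B BOUNDS FOR CLIPPED ABSOLUTE AND SQUARED ERRORS

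**Corollary 10.** Theorem 1 also holds for the losses $\min(c,|a-v|)$ and $\min(c,(a-v)^2)$, with $w\equiv1$ in Assumption 1 and in the records.

**Proof.** The form of the loss enters only in Lemmas 2 and 9. Both losses take values in $[0,c]$ and have at most three breakpoints in $v$. Since $2\sqrt c\le1+c$, both satisfy $|f'|\le1+c$ and $|f''|\le2(1+c)$, which are the bounds needed from (4). For fixed $u$, both $g(u)$ and $g'(u)$ are bounded by $1$ and are piecewise monotone in $a$ with at most three breakpoints. Their total variations in $a$ are thus at most $C$, as Lemma 9 requires. ∎
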